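# Strongly Replicable Distribution Testers Give Optimal High Probability Testers with Twice the Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much confidence can be extracted from a strongly replicable distribution tester. Diakonikolas, Gao, Kane, Liu and Ye converted any strongly $\rho$-replicable tester on $m$ samples into a tester on $2m$ samples with error $\exp(-\Omega(\rho^{-2}/(\log(1/\rho)\log m)))$. We remove both logarithms. Our black-box conversion has the optimal error $\exp(-\Omega(\rho^{-2}))$, uses the same $2m$ samples, and preserves strong replicability. We also show that the factor 2 is a sharp threshold: with $(2-\eta)m$ samples, every conversion must lose a polynomial factor in the exponent. As an application, we determine the sample complexity of strongly replicable bias, uniformity, closeness and independence testing up to constant factors.

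## 1 Introduction

A distribution tester draws samples from an unknown distribution and decides whether it has a given property or is far from having it [4, 8].

**Definition 1.1** ($(\varepsilon,\delta)$-tester). *Let $\mathcal P$ be a set of distributions on $\mathcal X$. Its members are* yes-instances. *Distributions at total variation distance at least $\varepsilon$ from all its members are* no-instances. *An $(\varepsilon,\delta)$-tester for $\mathcal P$, given independent samples, accepts each yes-instance and rejects each no-instance with probability at least $1-\delta$.*

Two strengthenings of the usual guarantee $\delta=1/3$ have been studied. High probability testing seeks the best dependence on $\delta$, which is often better than what a majority vote gives [12, 13]. Replicability [16] asks that two runs with the same seed and independent samples disagree with probability at most $\rho$, on every input distribution. For the classical problems, the known bounds in the two settings agree, up to logarithms, under the substitution $\log(1/\delta)=\rho^{-2}$ [1, 10, 19]. To explain this agreement, Diakonikolas, Gao, Kane, Liu and Ye [11] introduced the following notion.

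**Definition 1.2** (Strong replicability [11]). *An algorithm $\mathcal A$ on $m$ samples, with seed $r$ and output in $\{0,1\}$, is strongly $\rho$-replicable if every pool $T\in\mathcal X^{2m}$ satisfies*
$$\Pr_{r,S,S'}[\mathcal A(S;r)\ne\mathcal A(S';r)]<\rho,$$
*where $S,S'$ are independent uniform $m$-subsets of $T$. If $\mathcal A$ is also an $(\varepsilon,\delta)$-tester, it is a strongly $(\varepsilon,\delta,\rho)$-replicable tester.*

Their main theorem [11, Theorem 1.4] turns a strongly $(\varepsilon,1/3,\rho)$-replicable tester on $m$ samples into a tester on $2m$ samples with error
$$\exp\left(-\Omega\left(\frac{\rho^{-2}}{\log(1/\rho)\log m}\right)\right).\tag{1}$$
To our knowledge, this is the best known bound. It degrades with the size of the problem: for fixed $\rho$, the exponent tends to zero as $m$ grows. The conversion also doubles the number of samples. This raises the question:

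*Which of these losses are necessary?*

We show that neither logarithm is necessary, and that the doubling is.

### 1.1 Our Contributions

Our main result gives the optimal error for every budget of at least $2m$ samples.

**Theorem 1.3.** *Let $\mathcal A$ be a strongly $(\varepsilon,1/3,\rho)$-replicable tester for $\mathcal P$ using $m$ samples. For every $N\ge2m$, there is an $(\varepsilon,\delta)$-tester for $\mathcal P$ using at most $N$ samples, with*
$$\delta=\exp\left(-\frac{cN}{m\rho^2}\right),$$
*where $c>0$ is an absolute constant. In particular, $2m$ samples give error $\exp(-\Omega(\rho^{-2}))$. The new tester makes $O(\log(1/\delta))$ oracle calls to $\mathcal A$ and is itself strongly $O(\rho)$-replicable.*

The exponent is optimal up to the value of $c$. Distinguishing a coin of bias at most $1/4$ from one of bias at least $3/4$ has a strongly replicable tester with $m=O(\rho^{-2})$ [11, Theorem 1.5]. Every tester on $N$ flips has error at least $4^{-N}/2$, because each outcome has probability at least $4^{-N}$ under both biases $1/4$ and $3/4$.

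The hypothesis can also be weakened. Stability is needed only on the typical pools of yes- and no-instances (Corollary 4.4).

Our second result shows that the theorem fails as soon as the budget drops below $2m$ by a constant factor.

**Theorem 1.4.** *Fix $\eta\in(0,1]$. For every sufficiently small $\rho$, there is a property with a strongly $(1/3,1/3,\rho)$-replicable tester using $m=\Theta_\eta(\rho^{-2})$ samples, such that every $(1/3,\delta)$-tester using at most $(2-\eta)m$ samples has*
$$\delta\ge\exp\left(-\rho^{-2+\eta^2/100}\right).$$

This lower bound applies to all testers, black-box or not. It rules out even the weaker guarantee (1) with $1.99m$ samples.

Finally, Theorem 1.3 combines with a short converse to give a characterization. Fix $\mathcal P$ and $\varepsilon$. Let $\mathrm{HP}(\delta)$ be the least sample size of an $(\varepsilon,\delta)$-tester, and let $\mathrm{SR}(\rho)$ be that of a strongly $(\varepsilon,1/3,\rho)$-replicable tester.

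**Theorem 1.5.** *For every problem that has both a yes-instance and a no-instance, and every $\rho\le1/2$,*
$$\mathrm{SR}(\rho)=\Theta\left(\mathrm{HP}(e^{-1/\rho^2})+\rho^{-2}\right),$$
*with absolute implied constants.*

Table 1 lists the consequences. For strong replicability, [11] proved these lower bounds up to polylogarithmic factors, and the upper bounds for bias and closeness.

**Table 1:** Sample complexities up to constant factors, for $\varepsilon$ below an absolute constant. Here $\ell=\log(1/\delta)$ and $n_1\ge n_2$. The last column follows from the middle one and Theorem 1.5.

| Property | $\mathrm{HP}(\delta)$ | $\mathrm{SR}(\rho)$ |
|---|---|---|
| Bias (at $1/2$) | $\frac{\ell}{\varepsilon^2}$ | $\frac1{\varepsilon^2\rho^2}$ |
| Uniformity on $[n]$ | $\frac{\sqrt{n\ell}+\ell}{\varepsilon^2}$ [13] | $\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}$ |
| Closeness on $[n]$ | $\frac{n^{2/3}\ell^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n\ell}+\ell}{\varepsilon^2}$ [12] | $\frac{n^{2/3}}{\varepsilon^{4/3}\rho^{2/3}}+\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}$ |
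| Independence on $[n_1]\times[n_2]$ | $\frac{n_1^{2/3}(n_2\ell)^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2\ell}+\ell}{\varepsilon^2}$ [12] | $\frac{n_1^{2/3}n_2^{1/3}}{\varepsilon^{4/3}\rho^{2/3}}+\frac{\sqrt{n_1n_2}}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}$ |

### 1.2 Related Work

**Replicability.** Our tester is the subsample-and-average algorithm of [11], with a random threshold as in [1, 16]. The improvement comes from a different analysis. In [11], the factor $\log m$ is a harmonic sum of squared martingale increments, and the factor $\log(1/\rho)$ comes from having only a first-moment bound. We replace the martingale by an interpolation between distributions, and we obtain a second-moment bound from a median of three runs. Banihashem et al. [3] also reduce the error of replicable algorithms, using a separate non-replicable algorithm of high confidence.

**Concentration of subsample averages.** The average of a statistic over all $m$-subsets of $N$ samples is a U-statistic. Hoeffding's bound [15] treats it as a mean of $\lfloor N/m\rfloor$ independent terms, which is two terms when $N=2m$. The sharper bounds of [22, 24] are aimed at $m=o(N)$. Exponential Efron–Stein inequalities [2, 7] measure the effect of replacing or deleting single samples. Our Proposition 4.1 assumes only a bound on the mean disagreement between subsamples.

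**Borrowed tools.** Conditioning on the bad event and bounding a relative entropy is Marton's method [20]. Integrating a square root of Fisher information along a noise process follows Otto and Villani [23]. The entropy argument for exchangeable sequences is familiar from finite de Finetti theorems [6]. Theorem 1.4 uses the secret sharing scheme of Ito, Saito and Nishizeki [18] and the estimator of Good and Toulmin [14]. Secret sharing was used for other separations in property testing in [5]. The converse in Theorem 1.5 uses the entropy proof of Chang's inequality [17].

**Outline.** Section 2 fixes notation. Section 3 extends strong replicability to larger pools, and Section 4 proves Theorem 1.3. Theorems 1.4 and 1.5 are proved in Sections A and B.

## 2 Preliminaries

Domains are finite, and logarithms are natural unless marked otherwise. As in [11], algorithms act on *bags* (multisets), so they are symmetric in their samples. Subsets of a bag are subsets of its indices, and $T_S$ is the part of $T$ indexed by $S$. A distribution on $\mathcal X^N$ is *exchangeable* if it is invariant under permutations of the coordinates. Inequalities between measures are pointwise.

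A tuple of distributions is sampled by choosing a uniformly random member and returning a sample labelled with its index. This makes the tuple a single distribution, and it changes the closeness bound in Table 1 by at most a constant factor. Our proofs of Theorems 1.3 and 1.5 work for any two families of yes- and no-instances, so they cover tuples.

For a symmetric $f:\mathcal X^m\to\mathbb R$ and a bag $T$ with $|T|\ge m$, define
$$F(T)=\mathbb E_S f(T_S),\qquad D_f(T)=\mathbb E_{S,S'}|f(T_S)-f(T_{S'})|,$$
where $S,S'$ are independent uniform $m$-subsets. Jensen's inequality gives $\mathbb E_S|f(T_S)-F(T)|\le D_f(T)$.

We write $\mathrm{KL}$ for relative entropy. We use its chain rule and convexity, Pinsker's inequality, and the bound $\sum_x(\sqrt{\mathbf q(x)}-\sqrt{\mathbf p(x)})^2\le\mathrm{KL}(\mathbf q\|\mathbf p)$. We also need two standard facts.

**Fact 1** (Bounded differences, from Azuma–Hoeffding; see [21]). *Let $\varphi$ be a function of $t$ independent variables, or of a uniform $t$-subset of a finite set. If replacing one variable or element changes $\varphi$ by at most $b$, then $\Pr[|\varphi-\mathbb E\varphi|\ge\lambda]\le2e^{-\lambda^2/(2tb^2)}$.*

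**Fact 2** (Poincaré inequality for subsets; [9], [11, Theorem A.3]). *Let $S$ be a uniform $m$-subset of $[2m]$, and choose $i\in S$ and $i'\notin S$ uniformly and independently. Every real function $\varphi$ satisfies*
$$\operatorname{Var}\varphi(S)\le m\,\mathbb E\big(\varphi(S)-\varphi(S-i+i')\big)^2.$$

## 3 Strong Replicability on Larger Pools

We work with the acceptance probability of a tester. The next lemma is essentially contained in [11, Lemmas 3.3 and 3.4], apart from the extension to larger pools.

**Lemma 3.1.** *Let $\mathcal A$ be strongly $\rho$-replicable on $m$ samples, and let $f(S)=\Pr_r[\mathcal A(S;r)=1]$. Then $D_f(T)<\rho$ when $|T|=2m$, and $D_f(T)<4\rho$ when $|T|\ge3m$.*

*Conversely, suppose a symmetric $f:\mathcal X^m\to[0,1]$ has $D_f(T)<\rho$ whenever $|T|=2m$. Then $f$ is the acceptance probability of a strongly $\rho$-replicable algorithm.*

*Proof.* The case $|T|=2m$ follows from $|f(S)-f(S')|\le\Pr_r[\mathcal A(S;r)\ne\mathcal A(S';r)]$.

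Let $|T|\ge3m$, and first consider a uniform pair $(S,S'')$ of disjoint $m$-subsets. Given their union, each is a uniform half of it. Comparing both with an independent half of the union gives $\mathbb E|f(T_S)-f(T_{S''})|<2\rho$.

Now let $S,S'$ be independent, and choose $S''$ uniformly among the $m$-subsets disjoint from both. By symmetry, $(S,S'')$ and $(S',S'')$ are uniform disjoint pairs. The triangle inequality gives $D_f(T)<4\rho$.

For the converse, accept when $f(S)$ exceeds a shared uniform threshold in $[0,1]$. Two runs then disagree with probability $|f(S)-f(S')|$. ∎

## 4 Proof of the Main Theorem

The tester averages $\mathcal A$ over random subsamples and compares the result with a random threshold.

> **Algorithm 1** SubsampleAverage
>
> **Input:** A bag $T$ of $N$ samples, listed in a fixed order of $\mathcal X$, and a tester $\mathcal A$ on $m$ samples.
>
> 1. Set $I=\lceil N/(m\rho^2)\rceil$.
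> 2. Independently draw uniform $m$-subsets $S_1,\dots,S_I$ of $[N]$, seeds $r_1,\dots,r_I$, and a uniform $\tau\in[5/12,7/12]$.
> 3. Compute $\hat F(T)=\frac1I\sum_i\mathcal A(T_{S_i};r_i)$.
> 4. Accept if and only if $\hat F(T)>\tau$.

Its analysis rests on the following concentration inequality, which holds for every real statistic.

**Proposition 4.1.** *Let $N\ge2m$ and $K>0$. Let $f:\mathcal X^m\to\mathbb R$ be symmetric, and let $\mathbf p$ be a distribution on $\mathcal X$. Suppose $\sigma\ge0$ satisfies $\mathbb E_Q[D_f^2]\le\sigma^2$ for every distribution $Q\le e^K\mathbf p^{\otimes N}$. Put*
$$\mu=\mathbb E_{\mathbf p^{\otimes m}}f,\qquad\Delta=\sigma\left(14+2500\sqrt{Km/N}\right).$$

1. *Every exchangeable distribution $R\le e^K\mathbf p^{\otimes N}$ satisfies $|\mathbb E_RF-\mu|\le\Delta$.*
2. *Under $\mathbf p^{\otimes N}$, each of the events $F>\mu+\Delta$ and $F<\mu-\Delta$ has probability less than $e^{-K}$.*

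In particular, one may always take $\sigma=\max_TD_f(T)$.

*Proof of Proposition 4.1.* Part 2 follows from part 1. If either event had probability at least $e^{-K}$, then conditioning $\mathbf p^{\otimes N}$ on it would give an exchangeable $R$ that violates part 1.

We prove part 1 in two steps. First we replace $f$ by a statistic whose fluctuations are small in mean square, and which still leaves a constant fraction of the pool unused. Then we use the unused coordinates to compare $R$ with $\mathbf p^{\otimes N}$.

**Lemma 4.2.** *Let $w=\min(3m,\lfloor15N/16\rfloor)$. There is a symmetric $g:\mathcal X^w\to\mathbb R$ such that, for every $T\in\mathcal X^N$ and a uniform $w$-subset $W$ of $[N]$,*
$$\mathbb E_W\big(g(T_W)-F(T)\big)^2\le49\,D_f(T)^2.$$

*Proof of Lemma 4.2.* Let $S_1,S_2,S_3$ be independent uniform $m$-subsets of $[N]$. Let $J$ be the median of the three values $f(T_{S_i})$, and put $a_i=|f(T_{S_i})-F(T)|$. At least two of the values are as far from $F(T)$ as $J$ is. Hence
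$$(J-F(T))^2\le a_1a_2+a_1a_3+a_2a_3,$$
and independence gives $\mathbb E(J-F(T))^2\le3D_f(T)^2$.

The union $S_1\cup S_2\cup S_3$ has size at most $3m$ and expected size at most $7N/8$. By Markov's inequality, its size is at most $w$ with probability at least $1/15$. Condition on this event, so that now $\mathbb E(J-F(T))^2\le45D_f(T)^2$. Let $W$ be a uniform $w$-set containing the union.

The joint law of $(S_1,S_2,S_3,W)$ does not depend on $T$ and is invariant under permutations of $[N]$. Therefore $W$ is uniform, and $\mathbb E[J\mid W]=g(T_W)$ for a single symmetric function $g$. Jensen's inequality finishes the proof. ∎

For $s\in[0,1]$, let $R_s$ be the law of the following sequence $Z$. Draw $Y\sim R$, $X\sim\mathbf p^{\otimes N}$ and $B\sim\mathrm{Bernoulli}(s)^{\otimes N}$ independently. Set $Z_i=Y_i$ if $B_i=1$, and $Z_i=X_i$ otherwise. Then $R_0=\mathbf p^{\otimes N}$, $R_1=R$, and every $R_s$ is exchangeable.

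**Lemma 4.3.** *Let $w<u\le N$, and let $g$ on $\mathcal X^w$ and $F$ on $\mathcal X^N$ be symmetric real functions. Let $R$ be exchangeable with $\mathrm{KL}(R\|\mathbf p^{\otimes N})\le K$. Suppose $\mathbb E_{R_s}(g(Z_{[w]})-F(Z))^2\le v^2$ for all $s$. Then $\phi(s)=\mathbb E_{R_s}g(Z_{[w]})$ satisfies*
$$|\phi(1)-\phi(0)|\le\frac{\pi uv\sqrt K}{\sqrt{(u-w)(N-u+1)}}.$$

*Proof of Lemma 4.3.* We bound $\phi'(s)$ for each $s\in(0,1)$.

**Step 1: one coordinate carries little information.** Let
$$h_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_t\mid Y_1,\dots,Y_{t-1})\,\|\,\mathbf p\big).$$
The chain rule gives $\sum_{t\le N}h_t\le K$. By convexity, removing $Y_t$ from the conditioning in $h_{t+1}$ cannot increase it. By exchangeability, the result is $h_t$. Thus $0\le h_1\le\dots\le h_N$, and
$$h_u\le\frac K{N-u+1}.$$

**Step 2: the scores are small.** For $i\le u$, define
$$\psi_i=\mathbb E\left[\frac{B_i-s}{s(1-s)}\,\middle|\,Z_{[u]}\right].$$
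Let $\mathbf q$ be the conditional law of $Y_i$ given $Z_{[u]\setminus\{i\}}$. The conditioning variables are obtained from $Y_{[u]\setminus\{i\}}$ by independent noise, so convexity gives $\mathbb E\,\mathrm{KL}(\mathbf q\|\mathbf p)\le h_u$. By Bayes' rule,
$$\psi_i=\frac{\mathbf q(Z_i)-\mathbf p(Z_i)}{s\mathbf q(Z_i)+(1-s)\mathbf p(Z_i)}.$$
For $a,b\ge0$, Cauchy–Schwarz gives $(\sqrt a+\sqrt b)^2\le\frac{sa+(1-s)b}{s(1-s)}$. Summing over the support of $\mathbf p$, we obtain
$$\mathbb E\psi_i^2=\mathbb E\sum_x\frac{(\mathbf q(x)-\mathbf p(x))^2}{s\mathbf q(x)+(1-s)\mathbf p(x)}
\le\frac{\mathbb E\sum_x(\sqrt{\mathbf q(x)}-\sqrt{\mathbf p(x)})^2}{s(1-s)}
\le\frac{h_u}{s(1-s)}.\tag{2}$$

**Step 3: the derivative is a covariance within one pool.** Fix a $w$-subset $W\subset[u]$. By exchangeability, $\phi(s)=\mathbb Eg(Z_W)$. Differentiating the law of $(B_i)_{i\in W}$, as in the Margulis–Russo formula [25], gives
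$$\phi'(s)=\sum_{i\in W}\mathbb E[g(Z_W)\psi_i].$$
For $i\in[u]\setminus W$, the bit $B_i$ is independent of $Z_W$, so $\mathbb E[g(Z_W)\psi_i]=0$.

Now let $W$ be a uniform $w$-subset of $[u]$, independent of everything else, and put
$$\Xi=\sum_{i\in W}\psi_i-\frac wu\sum_{i\le u}\psi_i.$$
The two identities above give $\mathbb E[g(Z_W)\Xi]=(1-w/u)\phi'(s)$. Since $\mathbb E[\Xi\mid Z]=0$, we may subtract $F(Z)$:
$$\frac{u-w}u\,\phi'(s)=\mathbb E\big[(g(Z_W)-F(Z))\,\Xi\big].\tag{3}$$
The variance formula for sampling without replacement gives
$$\mathbb E[\Xi^2\mid Z]\le\frac{w(u-w)}{u(u-1)}\sum_{i\le u}\psi_i^2\le\frac{u-w}u\sum_{i\le u}\psi_i^2.$$
By (2), $\mathbb E\Xi^2\le(u-w)h_u/(s(1-s))$. By exchangeability, $\mathbb E(g(Z_W)-F(Z))^2\le v^2$. Applying Cauchy–Schwarz to (3) and using Step 1,
$$|\phi'(s)|\le\frac{uv\sqrt K}{\sqrt{(u-w)(N-u+1)}}\cdot\frac1{\sqrt{s(1-s)}}.$$
The function $\phi$ is a polynomial, and the last factor integrates to $\pi$ over $(0,1)$. ∎

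We return to part 1 of the proposition. Take $w$ and $g$ from Lemma 4.2. The assumption $R\le e^K\mathbf p^{\otimes N}$ gives $\mathrm{KL}(R\|\mathbf p^{\otimes N})\le K$. It also gives $R_s\le e^K\mathbf p^{\otimes N}$, because the resampling operation preserves $\mathbf p^{\otimes N}$. Hence, for every $s\in[0,1]$,
$$\mathbb E_{R_s}\big(g(Z_{[w]})-F(Z)\big)^2\le49\,\mathbb E_{R_s}D_f^2\le49\sigma^2.$$
In particular, $|\phi(0)-\mu|\le7\sigma$ and $|\phi(1)-\mathbb E_RF|\le7\sigma$.

Choose $u=w+\min(w,\lceil(N-w)/2\rceil)$. Since $N-w\ge N/16$, we have $w<u\le N$ and
$$u\le2w,\qquad u-w\ge w/32,\qquad N-u+1\ge N/32.$$
Lemma 4.3 with $v=7\sigma$, together with $w\le3m$, yields
$$|\phi(1)-\phi(0)|\le448\pi\sigma\sqrt{Kw/N}\le2500\,\sigma\sqrt{Km/N}.$$
Adding the three bounds proves Proposition 4.1. ∎

*Proof of Theorem 1.3.* If $\rho>10^{-7}$, a majority vote over $\lfloor N/m\rfloor$ random disjoint blocks has error $e^{-\Omega(N/m)}$, which suffices. The replicability claim is vacuous in this case. So assume $\rho\le10^{-7}$. If $N<3m$, replace $N$ by $2m$, which only affects $c$. We show that Algorithm 1 works. It makes $I=O(N/(m\rho^2))$ oracle calls.

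Let $f$ be the acceptance probability of $\mathcal A$. By Lemma 3.1, Proposition 4.1 applies with $\sigma=4\rho$. Take $K=10^{-12}N/(m\rho^2)\ge200$, so that $\Delta=56\rho+0.01<1/24$.

On a yes-instance, $\mu\ge2/3$. Thus $F(T)>2/3-1/24$ except with probability $e^{-K}$. Given $T$, Hoeffding's inequality shows that $\hat F(T)\ge F(T)-1/24$ except with probability $e^{-I/288}\le e^{-K}$. When both bounds hold, $\hat F(T)>7/12$ and the algorithm accepts. No-instances are symmetric. The error is therefore at most $2e^{-K}\le e^{-K/2}$.

For strong replicability, let $T_1,T_2$ be independent halves of any pool of size $2N\ge4m$. Independent uniform $m$-subsets of $T_1$ and $T_2$ are independent uniform $m$-subsets of that pool. Jensen's inequality and Lemma 3.1 give $\mathbb E|F(T_1)-F(T_2)|<4\rho$. Also, $\mathbb E|\hat F(T_i)-F(T_i)|\le1/(2\sqrt I)\le\rho/2$. The threshold $\tau$ has density 6, so it separates $\hat F(T_1)$ from $\hat F(T_2)$ with probability less than $30\rho$. ∎

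The error bound survives if the tester is unstable on a small fraction of pools.

**Corollary 4.4.** *Let $\mathcal A$ be any $(\varepsilon,1/3)$-tester on $m$ samples, with acceptance probability $f$. Let $N\ge2m$ and $\rho\le10^{-7}$. Suppose that $\Pr_{T\sim\mathbf p^{\otimes N}}[D_f(T)>\rho]\le\beta$ for every yes- or no-instance $\mathbf p$. Then Algorithm 1 has error at most $\exp(-\Omega(N/(m\rho^2)))+\beta/\rho^2$.*

*Proof.* We may assume $\beta<\rho^2$. Take $K=\min\{10^{-12}N/(m\rho^2),\log(\rho^2/\beta)\}$. Since $D_f\le1$, every $Q\le e^K\mathbf p^{\otimes N}$ has $\mathbb E_QD_f^2\le\rho^2+e^K\beta\le2\rho^2$. The preceding proof then bounds the error by $e^{-K}+e^{-I/288}$. ∎

**Conclusion.** A strongly $\rho$-replicable tester on $m$ samples yields error exponent $\Omega(N/(m\rho^2))$ for every $N\ge2m$, and this is optimal. Below $2m$ samples, a polynomial loss can be forced. We do not determine the best exponent for $m<N<2m$, and we have not optimized the constants. The property in Theorem 1.4 has a very large domain, and the converse construction in Theorem 1.5 is not computationally efficient.

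## References

[1] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, and S. Silwal. On the structure of replicable hypothesis testers. *SODA*, 2026.

[2] K. Abou-Moustafa and C. Szepesvári. An exponential Efron–Stein inequality for $L_q$ stable learning rules. arXiv:1903.05457, 2019.

[3] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

[4] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing that distributions are close. *FOCS*, 2000.

[5] O. Ben-Eliezer, E. Fischer, A. Levi, and R. D. Rothblum. Hard properties with (very) short PCPPs and their applications. arXiv:1909.03255, 2019.

[6] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

[7] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 2003.

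[8] C. L. Canonne. A survey on distribution testing: Your data is big. But is it blue? *Theory of Computing*, 2020.

[9] P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, 1987.

[10] I. Diakonikolas, J. Gao, D. M. Kane, S. Liu, and C. Ye. Replicable distribution testing. *NeurIPS*, 2025.

[11] I. Diakonikolas, J. Gao, D. M. Kane, S. Liu, and C. Ye. Strongly replicable distribution testers imply high probability distribution testers. *NeurIPS*, 2026.

[12] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

[13] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[14] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

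[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[17] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

[18] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[19] S. Liu and C. Ye. Replicable uniformity testing. *NeurIPS*, 2024.

[20] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[21] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[22] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842, 2022.

[23] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.

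[24] D. M. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, 2024.

[25] L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.

## Supplementary Material

Section A constructs the property in Theorem 1.4. Section B proves Theorem 1.5.

## A Fewer than $2m$ Samples Do Not Suffice

Each sample will be a share of a secret bit, and the bit decides membership in the property. A typical pool of $2m$ samples contains so many distinct shares that the secret is determined by counting alone. Half of the pool is enough to check this count, and it reveals the secret with high probability. With $(2-\eta)m$ samples, however, only a polynomially small fraction of the groups of shares reveal the secret.

Throughout this section, $\eta$ is fixed and $\rho\to0$. Asymptotic bounds may depend on $\eta$, but they are uniform over pools and input distributions. Set
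$$\gamma=\eta/1000,\qquad\theta=1-e^{-1}-14\gamma,\qquad j=\lfloor\log_2(1/\rho)\rfloor.$$
Let $L$ be the least even integer with $Lj\ge256\gamma^{-4}\rho^{-2}$. Put $M=Lj$ and $m=M/2$.

**The property.** Partition the set $[M]$ of *positions* into $L$ groups of size $j$. Call $A\subseteq[M]$ *light* if it has at most $\theta j$ elements in each group. Subsets of light sets are light, and every light set has at most $\theta M$ elements.

A point of the domain $\mathcal X$ consists of a position $z$ and one bit for each light set $A$ with $z\notin A$. We say that the point *holds* bit $A$. If the positions of a collection of points form a set that is not light, then every bit is held by one of those points. Two points *conflict* if they hold different values of the same bit.

Let $v=(v_A)$ be a vector of bits indexed by the light sets. Let $\mathbf p_v$ be uniform on the $M$ points $(z,(v_A)_{A\not\ni z})$. Call $v$ even or odd according to the parity of $\sum_Av_A$, and define
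$$\mathcal P=\{\mathbf p_v:v\text{ is even}\}.$$
If $v$ and $v'$ differ in bit $A$, their points differ at every position outside $A$. So $d_{\mathrm{TV}}(\mathbf p_v,\mathbf p_{v'})\ge1-\theta>1/3$, and every odd $v$ gives a no-instance.

**Lemma A.1.** *For small $\rho$, every $(1/3,\delta)$-tester for $\mathcal P$ with $N\le(2-\eta)m$ samples has $\delta\ge\exp(-\rho^{-2+\eta^2/100})$.*

*Proof.* Draw $v$ uniformly among the vectors of a given parity. The sampled positions are independent of $v$. If they form a light set $A$, then $v_A$ is not observed, and the other bits are jointly uniform under either parity. Hence $2\delta$ is at least the probability that $N$ uniform positions form a light set.

Suppose instead that the number of samples is Poisson with mean $(1-\eta/4)M$. Then the positions appear independently, each with probability
$$1-e^{-1+\eta/4}\le1-e^{-1}-\frac\eta{4e}\le\theta-\frac\eta{14}.$$
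By Hoeffding's inequality, more than $\theta j$ positions appear in a given group with probability at most $e^{-j\eta^2/100}\le\rho^{\eta^2/100}$. Since $L=o(\rho^{-2})$, the observed set is light with probability at least
$$(1-\rho^{\eta^2/100})^L=\exp\big(-o(\rho^{-2+\eta^2/100})\big).$$
The Poisson count is less than $N\le(1-\eta/2)M$ with probability $e^{-\Omega(\rho^{-2})}$, which is negligible in comparison. Discarding samples preserves lightness, and the lemma follows. ∎

**The tester.** For a bag $S$, let $S(z)$ be the number of its points at position $z$. Let $C(S)$ be the fraction of its pairs of points that conflict, and define
$$G(S)=\frac1M\sum_z(-1)^{S(z)}.$$
This is the Good–Toulmin estimate of the fraction of positions missing from a pool twice as large as $S$. Let $\kappa(t)$ equal 1 for $t\le1$ and 0 for $t\ge2$, with linear interpolation between them. Put
$$\chi(S)=\kappa\left(\frac{G(S)-e^{-1}}\gamma\right)\kappa\left(\frac{C(S)}{\gamma^2}\right).$$
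On a bag $S$ of $m$ samples, the tester proceeds as follows.

1. Call a point of $S$ *trusted* if it conflicts with at most $4\gamma m$ points of $S$.
2. Reject if two trusted points conflict, or if the trusted positions form a light set. Otherwise, decode the vector $v$ that the trusted points determine.
3. Accept if and only if $v$ is even and $\chi(S)$ exceeds a uniform threshold in $[0,1]$. This threshold is the tester's seed.

For a pool $T$ of $M$ points, let $y(T)$ be the fraction of positions missing from $T$. Call $T$ *regular* if $y(T)\le e^{-1}+3\gamma$ and $C(T)\le3\gamma^2$.

**Lemma A.2.** *Let $S$ be a uniform half of a pool $T\in\mathcal X^M$.*

1. *With probability $1-o(\rho)$, both $|G(S)-y(T)|\le\gamma/2$ and $|C(S)-C(T)|\le\gamma^2$ hold. In particular, if $T$ is not regular, then $\chi(S)=0$ with probability $1-o(\rho)$.*
2. *Suppose $T$ is regular. Define the* degree *of a point as the number of points of $T$ that conflict with it, and the* core *as the points of $T$ of degree at most $5\gamma M$. The core has no conflicts and determines a vector $v(T)$. The tester decodes $v(T)$ with probability $1-o(\rho)$.*

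*Proof.* Let $B$ contain each point of $T$ independently with probability $1/2$. Then $\mathbb E(-1)^{B(z)}$ is 1 if $z$ is missing from $T$, and 0 otherwise. Thus $\mathbb EG(B)=y(T)$.

Couple $B$ and $S$ so that one contains the other. They differ in at most $\sqrt M/2$ points in expectation, so $|\mathbb EG(S)-y(T)|\le1/\sqrt M$. Also, $\mathbb EC(S)=C(T)$. Replacing one point of $S$ changes each of $G$ and $C$ by at most $2/m$. Fact 1 proves part 1.

Now let $T$ be regular. Its average degree is at most $3\gamma^2M$, so all but at most $\gamma M$ points have degree at most $3\gamma M$. Call these points *clean*. They lie in the core and occupy at least
$$(1-e^{-1}-4\gamma)M=(\theta+10\gamma)M\tag{4}$$
positions. Hence the core holds every bit.

Suppose two core points both hold bit $A$. The points of $T$ that conflict with neither occupy at least $(1-e^{-1}-13\gamma)M>\theta M$ positions. One of them therefore has its position outside $A$, and it agrees with both core points on that bit. So the core has no conflicts, and it determines a vector $v(T)$.

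By Fact 1 and a union bound, with probability $1-o(\rho)$, the number of conflicts of every point of $T$ within $S$ is within $\gamma m$ of half its degree. In that case, all clean points of $S$ are trusted and all trusted points are in the core. It remains to show that the clean positions in $S$ do not form a light set.

By (4), at least $10\gamma L$ groups contain more than $\theta j$ clean positions. In each such group, choose one clean point per clean position. This gives disjoint sets of at most $j$ points, and it suffices for $S$ to contain one of them entirely. The probability that $B$ contains none of them entirely is at most
$$(1-2^{-j})^{10\gamma L}\le e^{-10\gamma\rho L}=o(\rho).$$
This event is preserved by deleting points, and $\Pr[|B|\le m]\ge1/2$. Its probability for $S$ is therefore at most twice as large. ∎

*Proof of Theorem 1.4.* By Lemma A.1, it remains to verify the three guarantees of the tester.

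**Strong replicability.** On a pool that is not regular, the tester rejects with probability $1-o(\rho)$. On a regular pool, both runs decode $v(T)$ with probability $1-o(\rho)$. They therefore disagree with probability at most $\mathbb E|\chi(S)-\chi(S')|+o(\rho)$.

Replacing one point changes $\chi$ by at most $4/(m\gamma^2)$. By Fact 2,
$$\mathbb E|\chi(S)-\chi(S')|\le\sqrt{2\operatorname{Var}\chi(S)}\le\frac8{\gamma^2\sqrt M}\le\frac\rho2.$$
So the disagreement probability is less than $\rho$ on every pool.

For the remaining two guarantees, view the input $S$ as a uniform half of $T\sim\mathbf p^{\otimes M}$. By Fact 1, $y(T)$ and $C(T)$ are within $o(1)$ of their means with probability $1-o(1)$.

**Completeness.** Let $\mathbf p=\mathbf p_v$ with $v$ even. There are no conflicts, and $\mathbb Ey(T)=(1-1/M)^M\to e^{-1}$. By Lemma A.2, with probability $1-o(1)$ the pool is regular, $\chi(S)=1$, and the tester decodes $v$ and accepts.

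**Soundness.** Suppose the tester accepts $\mathbf p$ with probability greater than $1/3$. We show that $\mathbf p$ is not a no-instance. By Lemma A.2,
$$\Pr[T\text{ is regular and }v(T)\text{ is even}]\ge1/4.\tag{5}$$
Concentration then gives $\mathbb Ey(T)\le e^{-1}+4\gamma$ and $\mathbb EC(T)\le4\gamma^2$.

Let $\mathbf q$ be the distribution of the position under $\mathbf p$, and let $d$ be its total variation distance from uniform. The function $\varphi(t)=(1-t/M)^M$ is convex on $[0,M]$ and has $\varphi''\ge1/e$ on $[0,1]$. Hence
$$\varphi(t)\ge\varphi(1)+\varphi'(1)(t-1)+\frac{(1-t)_+^2}{2e}.$$
Substitute $t=M\mathbf q(z)$ and average over $z$. The average of $(1-t)_+$ is $d$, so
$$\mathbb Ey(T)\ge\varphi(1)+\frac{d^2}{2e}\ge e^{-1}-\gamma+\frac{d^2}{2e}.$$
Thus $d^2\le10e\gamma$, which gives $d<1/6$.

Two independent samples conflict with probability $\mathbb EC(T)\le4\gamma^2$. Let $H$ be the set of domain points that conflict with $\mathbf p$-mass at most $2\gamma$. Markov's inequality gives $\mathbf p(H)\ge1-2\gamma$.

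Each bit is held by points of total mass at least $1-\theta-d>4\gamma$. So any two points of $H$ holding that bit agree with a common third point holding it, and some point of $H$ does hold it. Therefore $H$ lies in the support of $\mathbf p_v$ for a unique $v$. Moving each point outside $H$ to the point of $\mathbf p_v$ with the same position shows that
$$d_{\mathrm{TV}}(\mathbf p,\mathbf p_v)\le2\gamma+d<1/3.$$

Finally, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all but at most $3\gamma M$ points of $T$ lie in $H$, and each of those has degree at most $3\gamma M$. If $T$ is also regular, these are core points occupying more than $\theta M$ positions, so $v(T)=v$. By (5), $v$ is even. Hence $\mathbf p$ is at distance less than $1/3$ from $\mathcal P$. ∎

## B The Sample Complexity of Strong Replicability

*Proof of Theorem 1.5.* **Lower bound.** Let $m=\mathrm{SR}(\rho)$. Theorem 1.3 with $N=O(m)$ gives $\mathrm{HP}(e^{-1/\rho^2})=O(m)$.

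Next, take a yes-instance $\mathbf p_1$ and a no-instance $\mathbf p_0$, and let $\mathbf p$ be their average. Then $\mathbf p_i^{\otimes2m}\le e^{2m}\mathbf p^{\otimes2m}$ for both $i$. Part 1 of Proposition 4.1, with $N=K=2m$ and $\sigma=\rho$, gives $1/3\le2\rho(14+2500\sqrt m)$. Thus $m=\Omega(\rho^{-2})$.

**Upper bound.** Put $K=100/\rho^2$. A majority of $t$ runs of a tester with error $\delta\le1/16$ has error at most $(4\delta)^{t/2}\le\delta^{t/4}$. So there is a tester with error $e^{-K}$ on $m_0=O(\mathrm{HP}(e^{-1/\rho^2}))$ samples. For a bag $S$ of any size, let $h(S)$ be this tester's acceptance probability on a uniform $m_0$-subset of $S$. Set $h(S)=0$ if $|S|<m_0$.

For a function $\varphi$ on bags, let $\mathsf H\varphi(S)=\mathbb E\varphi(U)$, where $U$ keeps each point of $S$ independently with probability $1/2$. Define
$$a=e^{-K}+\mathsf Hh,\qquad b=\mathsf H(1/a),\qquad f=1-\frac{\log b}K\ \text{ clipped to }[0,1].$$
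Note that $e^{-K}\le a\le2$ and $b\ge1/2$. We use $f$ as an acceptance probability on $m=\lceil32(m_0+K)\rceil$ samples.

We first check correctness. After two rounds of halving, fewer than $m_0$ samples remain with probability at most $e^{-m/32}\le e^{-K}$.

- On a yes-instance, $\mathbb E[1-\mathsf Hh(U)]\le2e^{-K}$, so $a(U)<1/2$ with probability at most $4e^{-K}$. Hence $\mathbb Eb(S)\le6$. Since $1-f\le b/K$, we get $\mathbb Ef\ge1-6/K\ge2/3$.
- On a no-instance, $\mathbb Ea(U)\le2e^{-K}$. Jensen's inequality gives $1/b\le\mathsf Ha$, so $f\le e^K/(bK)\le e^K\mathsf Ha/K$. Hence $\mathbb Ef\le2/K\le1/3$.

For stability, fix any bag $S$ of size $m$. Consider the distribution $\nu(U)=2^{-m}/(a(U)b(S))$ on its subsets, and let $q_i=\nu(i\notin U)$. Then
$$b(S-i)=2q_i\,b(S).$$
Since $h\ge0$, we have $a(U+i)\ge a(U)/2$ for $i\notin U$. Thus $\nu(U+i)\le2\nu(U)$ and $q_i\ge1/3$. It follows that $|\log(2q_i)|\le\frac32|2q_i-1|$.

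The density of $\nu$ with respect to the uniform distribution on subsets is at most $2e^K$, so its relative entropy is at most $2K$. The relative entropies of the coordinate marginals sum to no more than this. Pinsker's inequality gives $\sum_i(2q_i-1)^2\le4K$, and therefore
$$\sum_{i\in S}\big(f(S)-f(S-i)\big)^2\le\frac9K.\tag{6}$$

Now let $S$ be a uniform half of any pool $T$ of size $2m$. In Fact 2, compare both $f(S)$ and $f(S-i+i')$ with $f(S-i)$. The pairs $(S,i)$ and $(S-i+i',i')$ have the same law, so (6) gives
$$\operatorname{Var}f(S)\le4\,\mathbb E\sum_{i\in S}\big(f(S)-f(S-i)\big)^2\le\frac{36}K.$$
Thus $D_f(T)\le\sqrt{72/K}<\rho$. Lemma 3.1 turns $f$ into a strongly $(\varepsilon,1/3,\rho)$-replicable tester with $m=O(\mathrm{HP}(e^{-1/\rho^2})+\rho^{-2})$ samples. ∎
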